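# A Short Proof of the Limit Theorem for the Pre-Averaged Kernel Drift Estimator, with a Correction for Kernel Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a diffusion observed with measurement error can be estimated by applying a Nadaraya-Watson estimator to block averages of the data. Lee (2014, Theorem 2.1) states that this estimator is consistent and asymptotically normal. The setting is a stationary, positive recurrent diffusion with smooth, square-integrable coefficients, independent centered errors of bounded variance, and suitable rates for the sampling interval, block size and vanishing bandwidth.

We give a short, self-contained proof by writing the signal part of the numerator as one stochastic integral. Under Lee's hypotheses we obtain consistency, and asymptotic normality with an explicit remainder that comes from the tails of the kernel $K$. The remainder is negligible if $K(s)=o(|s|^{-3})$, which covers every admissible kernel that is compactly supported or nonincreasing in $|s|$. For an arbitrary admissible kernel, it is negligible under a boundedness condition on the diffusion. A counterexample shows that the normal limits as stated by Lee can fail when no such condition is imposed.

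## 1 Introduction

A diffusion process
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}$$
is a standard model for interest rates and similar time series. At high sampling frequencies, measurement errors dominate the observed increments, and an estimator of the drift $\mu$ has to take them into account.

For data without error, Bandi and Phillips (2003) and Aït-Sahalia and Park (2016) developed limit theory for kernel estimators of $\mu$. For data with error, Jacod et al. (2009) used pre-averaging to estimate integrated volatility. Lee (2014) analyzed a pre-averaged estimator of $\mu$, devised by Heckman, Greenwood and Wefelmeyer, and a journal article followed (Lee et al., 2017). Funke (2015) applied pre-averaging to drift estimation in a model with jumps.

This paper gives a new proof of Lee's theorem. The increment between two block averages is the integral of a tent function against $dX$, and these tents add up to one. The estimator is therefore a continuous-record kernel estimator with a slightly perturbed weight, plus a small noise term.

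The proof also shows that the original statement needs an amendment. Its hypotheses allow a kernel with thin, remote spikes, and for such a kernel the two normal limits can be false. We keep all the hypotheses, display the missing term, and show that it is negligible for the kernels in ordinary use.

Section 2 states the results, and Section 3 compares the argument with earlier ones. Sections 4 and 5 contain the proof and the counterexample. We first record the textbook facts that we use.

### 1.1 Stationarity and Ergodicity

Let $\mu$ and $\sigma$ be twice continuously differentiable with $\sigma^2>0$, and put $w(y)=\exp\{2\int_0^y\mu(z)\sigma^{-2}(z)\,dz\}$.

**Theorem 1.1 (Kutoyants, 2004, pages 2 and 40).** *The solution of (1.1) is positive recurrent if and only if the integral of $1/w$ diverges at both $\pm\infty$ and $G=\int w/\sigma^2<\infty$. In that case the invariant density is $f=w/(G\sigma^2)$, and the solution started from $f$ is stationary. Moreover, $T^{-1}\int_0^Tg(X_t)\,dt\to\int gf$ almost surely whenever $\int|g|f<\infty$.*

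In particular, $f$ is positive and twice continuously differentiable, and
$$(\sigma^2f)'=2\mu f. \tag{1.2}$$

### 1.2 Stochastic Integration

**Theorem 1.2 (Kutoyants, 2004, Theorem 1.19).** *If the processes $V^{(n)}$ are progressively measurable and $\int_0^{T_n}(V^{(n)}_t)^2dt$ converges in probability to a finite constant $v$, then $\int_0^{T_n}V^{(n)}_tdW_t\xrightarrow{d}N(0,v)$.*

We also use Itô's formula for functions with an absolutely continuous derivative, and the Burkholder-Davis-Gundy inequality
$$\mathbb E\sup_{s\le t}\Big|\int_0^sV\,dW\Big|^4\le C\,\mathbb E\Big(\int_0^tV_s^2\,ds\Big)^2.$$
See Karatzas and Shreve (1991, Sections 3.7 and 3.3).

## 2 Statement of the Main Result

The data are $Y_{i\Delta}=X_{i\Delta}+\varepsilon_{i\Delta}$ for $i=1,\dots,n$. The sampling interval $\Delta$, the block size $r$ and the bandwidth $h$ depend on $n$. Fix $x\in\mathbb R$ and put
$$m=\lfloor n/r\rfloor,\qquad \delta=r\Delta,\qquad T=m\delta,\qquad k(y)=\frac1hK\Big(\frac{y-x}h\Big).$$

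**Definition 2.1.** *Let $\bar Y_j=r^{-1}\sum_{i=1}^rY_{(j-1)\delta+i\Delta}$, and define $\bar X_j$ and $\bar\varepsilon_j$ likewise. The pre-averaged estimator is*
$$\hat\mu(x)=\frac{\sum_{j=1}^{m-2}k(\bar Y_j)(\bar Y_{j+2}-\bar Y_{j+1})}{\delta\sum_{j=1}^{m-2}k(\bar Y_j)}.$$

The following assumptions are those of Lee (2014). The condition $h\to0$ is not listed there, but the proof there invokes it as part of the first assumption.

**Assumption 2.1.** *$\Delta\to0$, $n\Delta\to\infty$, $r\to\infty$, $r\Delta\to0$, $n/r\to\infty$ and $h\to0$.*

**Assumption 2.2.** *$\mu,\sigma\in C^2(\mathbb R)$, and $\sigma^2>0$ everywhere.*

**Assumption 2.3.** *$X$ is positive recurrent and strictly stationary with density $f$, and $\int(\mu^2+\sigma^2)f<\infty$.*

**Assumption 2.4.** *$K$ is a bounded, symmetric, continuously differentiable probability density. Its derivative is bounded and integrable, and $\nu_2=\int s^2K(s)\,ds<\infty$.*

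**Assumption 2.5.** *The errors are mutually independent and independent of $X$. They have mean zero and variances at most $\sigma_\varepsilon^2<\infty$.*

Write $K_2=\int K^2$, $b(y)=\mu(y)-\mu(x)$ and
$$\Gamma_\mu(x)=\nu_2\Big(\mu'(x)\frac{f'(x)}{f(x)}+\frac12\mu''(x)\Big).$$
The contribution of the kernel tails is $\mathcal R_n/\mathcal D_n$, where
$$\mathcal R_n=\frac1T\int_0^Tk(X_t)b(X_t)\mathbf 1\{|X_t-x|>1\}\,dt,\qquad \mathcal D_n=\frac1m\sum_{j=1}^{m-2}k(\bar Y_j).$$
Ratios may be defined arbitrarily on $\{\mathcal D_n=0\}$, an event whose probability will tend to zero.

**Theorem 2.1.** *Suppose that Assumptions 2.1 to 2.5 hold and that*
$$\text{(i) }\Big(\frac{n\Delta}h\Big)^2r\Delta\ln\frac1{r\Delta}\to0,\qquad\text{(ii) }n\Delta h\to\infty,\qquad\text{(iii) }\frac n{h^3r^2}\to0.$$
*Then the following hold for every $x\in\mathbb R$.*

1. *$\hat\mu(x)\to\mu(x)$ in probability.*

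2. *If $n\Delta h^5=o(1)$, then*
$$\sqrt{(n-r)\Delta h}\,\Big\{\hat\mu(x)-\mu(x)-\frac{\mathcal R_n}{\mathcal D_n}\Big\}\xrightarrow{d}N\Big(0,K_2\frac{\sigma^2(x)}{f(x)}\Big).$$

3. *If $n\Delta h^5=O(1)$, then*
$$\sqrt{(n-r)\Delta h}\,\Big\{\hat\mu(x)-\mu(x)-h^2\Gamma_\mu(x)-\frac{\mathcal R_n}{\mathcal D_n}\Big\}\xrightarrow{d}N\Big(0,K_2\frac{\sigma^2(x)}{f(x)}\Big).$$

4. *The term $\mathcal R_n/\mathcal D_n$ can be deleted from conclusions 2 and 3 if either (a) $K(s)=o(|s|^{-3})$ as $|s|\to\infty$, or (b) the function $bf$ is bounded.*

Condition (a) holds for compactly supported kernels. It also holds for kernels that are nonincreasing in $|s|$, such as the Gaussian kernel, because then $s^3K(s)\le8\int_{s/2}^su^2K(u)\,du\to0$ as $s\to\infty$. Condition (b) holds if $f$ and $\mu f$ are bounded, and it places no further restriction on $K$.

Lee's theorem consists of conclusions 1 to 3 with $\mathcal R_n/\mathcal D_n$ deleted and with neither (a) nor (b) assumed. In that form it is false.

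**Proposition 2.1.** *There is an example satisfying Assumptions 2.1 to 2.5, conditions (i) to (iii) and $n\Delta h^5\to0$ in which, along a subsequence,*
$$\sqrt{(n-r)\Delta h}\,\{\hat\mu(0)-\mu(0)\}\to-\infty\quad\text{in probability}.$$
*The same divergence occurs if $h^2\Gamma_\mu(0)$ is also subtracted inside the braces.*

## 3 Comparison to the Existing Proofs

Lee (2014) takes the normal limit, the bias and the limit of the denominator from Bandi and Phillips (2003). The remaining task is to compare $\hat\mu(x)$ with their estimator computed from a noise-free subsample. The difference of the numerators is split into five sums, which are treated by Taylor expansion, summation by parts and Lévy's modulus of continuity. Because the bias is imported, the term $\mathcal R_n$ is never examined. We have seen only the abstract of Lee et al. (2017), so our comparison and our correction concern the thesis.

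Our proof uses no limit theorem for kernel estimators. One process, the difference between the perturbed weight and $k(X_t)$, replaces the five sums. One application of Itô's formula replaces the local-time theory behind the imported results.

Several ingredients have precedents. Writing a pre-averaged increment with a triangular weight is standard (Jacod et al., 2009), as is approximating a discrete estimator by its continuous-record version. Solving a Poisson equation to control a time average is classical (Kutoyants, 2004; Cattiaux, Chafaï and Guillin, 2012). Comparing an additive functional with a fixed reference functional is the idea of the Chacon-Ornstein ratio theorem, which Loukianova and Loukianov (2008) used in kernel drift estimation.

## 4 Proof of Theorem 2.1

Throughout, $C$ denotes a constant independent of $n$, $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm, and
$$I=[x-1,x+1],\qquad\pi(g)=\int gf,\qquad A(g)=\frac1T\int_0^Tg(X_t)\,dt.$$
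Stationarity gives $\mathbb E|A(g)|\le\pi(|g|)$.

Since $\sigma$ never vanishes, $W$ is a functional of $X$, so the errors are independent of $(X,W)$. We may therefore include all the errors in the initial $\sigma$-algebra, and $W$ remains a Brownian motion.

### 4.1 Structure of the proof

We have $T\sim n\Delta\sim(n-r)\Delta$. Conditions (i) to (iii) will be used only through
$$Th\to\infty,\qquad\frac{T(\delta+1/r)}{h^3}\to0,\qquad\frac mr\to0. \tag{4.1}$$
These follow from $T\delta/h^3=(T^2\delta/h^2)/(Th)$, $T/(rh^3)\le\delta n/(r^2h^3)$ and $m/r\le n/r^2$.

For $1\le j\le m-2$, define the tents and the weight
$$\phi_j(t)=\frac1r\sum_{i=1}^r\mathbf 1\{j\delta+i\Delta<t\le(j+1)\delta+i\Delta\},\qquad H_t=\sum_{j=1}^{m-2}k(\bar Y_j)\phi_j(t).$$
The tent $\phi_j$ vanishes outside $(j\delta,(j+2)\delta]$, and $\bar Y_j$ is known at time $j\delta$. Hence $H$ is predictable. Directly from the definition,
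$$\int_0^T\phi_j\,dt=\delta,\qquad\int_0^T\phi_j\,dX=\bar X_{j+2}-\bar X_{j+1}.$$
For each $i$, the intervals belonging to consecutive values of $j$ are adjacent, so
$$\sum_j\phi_j\le1\ \text{ everywhere},\qquad\sum_j\phi_j=1\ \text{ on }(2\delta,T-\delta]. \tag{4.2}$$

It follows that $\mathcal D_n=T^{-1}\int_0^TH_t\,dt$, and that we have the exact identity
$$\hat\mu(x)-\mu(x)=\frac{\mathcal B_n+\mathcal M_n+\mathcal E_n}{\mathcal D_n}, \tag{4.3}$$
where
$$\mathcal B_n=\frac1T\int_0^TH_tb(X_t)\,dt,\qquad\mathcal M_n=\frac1T\int_0^TH_t\sigma(X_t)\,dW_t,\qquad\mathcal E_n=\frac1T\sum_{j=1}^{m-2}k(\bar Y_j)(\bar\varepsilon_{j+2}-\bar\varepsilon_{j+1}).$$

We will prove the following five statements:
$$\mathcal D_n\xrightarrow{p}f(x), \tag{4.4}$$
$$\mathcal B_n=h^2f(x)\Gamma_\mu(x)+\mathcal R_n+o_p(h^2)+o_p\big((Th)^{-1/2}\big), \tag{4.5}$$
$$\sqrt{Th}\,\mathcal M_n\xrightarrow{d}N\big(0,K_2\sigma^2(x)f(x)\big), \tag{4.6}$$
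$$\sqrt{Th}\,\mathcal E_n\xrightarrow{p}0, \tag{4.7}$$
$$\mathcal R_n=o_p(1),\quad\text{and}\quad\mathcal R_n=o_p(h^2)\ \text{ under (a) or (b)}. \tag{4.8}$$

These imply the theorem. The numerator of (4.3) tends to zero in probability, which gives conclusion 1. If $Th^5=O(1)$, then $h^2=O((Th)^{-1/2})$, and hence
$$\sqrt{Th}\,\Big\{\hat\mu(x)-\mu(x)-h^2\Gamma_\mu(x)-\frac{\mathcal R_n}{\mathcal D_n}\Big\}=\frac{\sqrt{Th}\,\mathcal M_n+o_p(1)}{\mathcal D_n}.$$
Slutsky's lemma gives conclusion 3. Conclusion 2 is the special case $\sqrt{Th}\,h^2\to0$, and conclusion 4 follows from (4.8).

### 4.2 Preliminary lemmas

**Lemma 4.1.** *We have $0\le k\le C/h$ and $|k'|\le C/h^2$. Moreover, $\tau_n:=\sup_{y\notin I}k(y)\to0$.*

**Proof:** The first two bounds are immediate. The function $s^2K^2(s)$ and its derivative are integrable, because $K$ and $K'$ are bounded and $\int(1+s^2)K<\infty$. Hence $sK(s)\to0$ as $|s|\to\infty$, and $\tau_n\le\sup_{|s|>1/h}|s|K(s)\to0$. ∎

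**Lemma 4.2.** *If $g$ is a bounded Borel function that vanishes outside a compact interval $J$, and $\pi(g)=0$, then*
$$\|A(g)\|_2\le\frac{2\pi(|g|)}{\min_J\sigma^2f}\Big(\frac{|J|}T+\sqrt{\frac{\pi(\sigma^2)}T}\Big).$$
*Consequently, for any sequence of bounded Borel functions $g_n$ vanishing outside $I$,*
$$A(g_n)=\pi(g_n)\{1+o_p(1)\}+O_p\big(\pi(|g_n|)/\sqrt T\big). \tag{4.9}$$

**Proof:** Let $u$ have derivative
$$u'(y)=\frac2{\sigma^2(y)f(y)}\int_{-\infty}^ygf.$$
Then $u'$ vanishes outside $J$, and $|u'|\le c:=2\pi(|g|)/\min_J\sigma^2f$. By (1.2), $\frac12\sigma^2u''+\mu u'=g$ almost everywhere, so Itô's formula gives
$$TA(g)=u(X_T)-u(X_0)-\int_0^Tu'(X_t)\sigma(X_t)\,dW_t.$$
The difference $u(X_T)-u(X_0)$ is at most $c|J|$ in absolute value. The integral has $L^2$ norm at most $c\sqrt{T\pi(\sigma^2)}$. This proves the inequality.

For (4.9), apply the inequality to $g_n-\pi(g_n)\chi$, where $\chi=\mathbf 1_I/\pi(\mathbf 1_I)$, and note that $A(\chi)\to1$ by Theorem 1.1. ∎

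**Lemma 4.3.** *We have $A(k)\xrightarrow{p}f(x)$, $hA(k^2\sigma^2)\xrightarrow{p}K_2\sigma^2(x)f(x)$, and*
$$A(kb\mathbf 1_I)=h^2f(x)\Gamma_\mu(x)+o_p(h^2)+O_p(h/\sqrt T).$$

**Proof:** The substitution $y=x+hs$ and dominated convergence give $\pi(k\mathbf 1_I)\to f(x)$ and $h\pi(k^2\sigma^2\mathbf 1_I)\to K_2\sigma^2(x)f(x)$. The parts of $A(k)$ and $hA(k^2\sigma^2)$ coming from outside $I$ have expectations at most $\tau_n$ and $h\tau_n^2\pi(\sigma^2)$. The first two claims now follow from (4.9).

The function $q=bf$ is twice continuously differentiable and $q(x)=0$. Expand it to second order at $x$. The linear term drops out because $K$ is symmetric, so dominated convergence gives
$$\pi(kb\mathbf 1_I)=\int_{|s|\le1/h}K(s)q(x+hs)\,ds=\tfrac12h^2\nu_2q''(x)+o(h^2).$$
Here $\frac12\nu_2q''(x)=f(x)\Gamma_\mu(x)$. Also $\pi(k|b|\mathbf 1_I)\le Ch\int|s|K(s)\,ds$, so (4.9) gives the last claim. ∎

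**Lemma 4.4.** *The process $U_t=H_t-k(X_t)$ satisfies*
$$\frac1T\,\mathbb E\int_0^TU_t^2\,dt=o\Big(\frac1{Th}\Big), \tag{4.10}$$
$$\frac hT\int_0^TU_t^2\sigma^2(X_t)\,dt\xrightarrow{p}0. \tag{4.11}$$

**Proof:** Let $J_j=[(j-1)\delta,(j+2)\delta]$. This window contains the sampling times of block $j$ and the support of $\phi_j$. By (1.1) and stationarity,
$$\|X_t-X_s\|_2\le|t-s|\sqrt{\pi(\mu^2)}+\sqrt{|t-s|\,\pi(\sigma^2)}.$$
Since $\|\bar\varepsilon_j\|_2\le\sigma_\varepsilon/\sqrt r$, we obtain $\|\bar Y_j-X_t\|_2\le C\sqrt{\delta+1/r}$ for $t\in J_j$.

For $t\in(2\delta,T-\delta]$, equation (4.2) gives $U_t=\sum_j\phi_j(t)\{k(\bar Y_j)-k(X_t)\}$. Hence $\|U_t\|_2\le Ch^{-2}\sqrt{\delta+1/r}$. The remaining times have total length $3\delta$, and there $|U_t|\le C/h$. The left side of (4.10) is therefore at most $C(\delta+1/r)/h^4$, which is $o(1/(Th))$ by (4.1).

For (4.11) we must allow for unbounded $\sigma$. Choose a smooth $\psi$ equal to $1$ on $[x-2,x+2]$ and to $0$ outside $[x-3,x+3]$. By Itô's formula, $\psi(X)$ has bounded drift and diffusion coefficients. The Burkholder-Davis-Gundy inequality then gives
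$$\mathbb E\sup_{t\le3\delta}|\psi(X_t)-\psi(X_0)|^4\le C\delta^2.$$
Let $\Omega_n$ be the event that, for every $j\le m-2$, we have $|\bar\varepsilon_j|\le1$ and $\psi(X)$ does not take both values $0$ and $1$ on $J_j$. By stationarity, Markov's inequality and (4.1),
$$\mathbb P(\Omega_n^c)\le m\sigma_\varepsilon^2/r+Cm\delta^2=\sigma_\varepsilon^2m/r+CT\delta\to0.$$

Suppose that $\Omega_n$ occurs and $\bar Y_j\in I$. Then $|\bar X_j-x|\le2$. By continuity, $X$ takes the value $\bar X_j$ during block $j$, and $\psi(X)=1$ at that time. So $|X_t-x|\le3$ throughout $J_j$.

Thus, on $\Omega_n$, if $|X_t-x|>3$, every $j$ with $\phi_j(t)>0$ has $\bar Y_j\notin I$. Both $H_t$ and $k(X_t)$ then lie in $[0,\tau_n]$. Since $\sigma$ is bounded on $[x-3,x+3]$, on $\Omega_n$ we have
$$\frac hT\int_0^TU_t^2\sigma^2(X_t)\,dt\le\frac{Ch}T\int_0^TU_t^2\,dt+h\tau_n^2A(\sigma^2).$$
The expectation of the right side tends to zero, which proves (4.11). ∎

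### 4.3 Proof of Equations (4.4) and (4.5)

For $g=1$ and $g=b$ we have $\pi(g^2)<\infty$. The Cauchy-Schwarz inequality and (4.10) give
$$\mathbb E\Big|\frac1T\int_0^TU_tg(X_t)\,dt\Big|=o\big((Th)^{-1/2}\big).$$
Up to errors $o_p((Th)^{-1/2})$, therefore, $\mathcal D_n=A(k)$ and $\mathcal B_n=A(kb\mathbf 1_I)+\mathcal R_n$. Lemma 4.3 completes the proof, since $h/\sqrt T=o((Th)^{-1/2})$. ∎

### 4.4 Proof of Equations (4.6) and (4.7)

The quadratic variation of $\sqrt{Th}\,\mathcal M_n$ is $Q_n=(h/T)\int_0^TH_t^2\sigma^2(X_t)\,dt$. By the triangle inequality and (4.11),
$$\Big|\sqrt{Q_n}-\sqrt{hA(k^2\sigma^2)}\Big|\le\Big(\frac hT\int_0^TU_t^2\sigma^2(X_t)\,dt\Big)^{1/2}\xrightarrow{p}0.$$
Lemma 4.3 and Theorem 1.2 now give (4.6).

Next fix $\ell\in\{1,2\}$. The variable $\bar\varepsilon_{j+\ell}$ is centered and independent of $(X,\bar\varepsilon_1,\dots,\bar\varepsilon_{j+\ell-1})$. The terms $k(\bar Y_j)\bar\varepsilon_{j+\ell}$, $1\le j\le m-2$, are therefore orthogonal, and each has second moment at most $C/(h^2r)$. By (4.1),
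$$Th\,\mathbb E\,\mathcal E_n^2\le\frac hT\cdot\frac{Cm}{h^2r}=\frac C{Th}\cdot\frac mr\to0,$$
which proves (4.7). ∎

### 4.5 Proof of Equation (4.8)

We always have $\mathbb E|\mathcal R_n|\le\tau_n\pi(|b|)\to0$. Under (a),
$$\tau_n\le h^2\sup_{|s|>1/h}|s|^3K(s)=o(h^2).$$
Under (b),
$$\mathbb E|\mathcal R_n|\le C\int_{|s|>1/h}K(s)\,ds\le Ch^2\int_{|s|>1/h}s^2K(s)\,ds=o(h^2).$$
This proves (4.8) and completes the proof of Theorem 2.1. ∎

## 5 Proof of Proposition 2.1

We align spikes of the kernel with spikes of the stationary density. Take $x=0$ and any errors satisfying Assumption 2.5, for instance zero errors. Let $\beta:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $\eta_i=2^{-i^2}$ for $i\ge2$.

*The kernel.* With a normalizing constant $c_0$, let
$$K(s)=c_0\Big\{\beta(s)+\sum_{i\ge2}\eta_i^2\,\beta\Big(\frac{|s|-i/\eta_i}{\eta_i^2}\Big)\Big\}.$$
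The bumps have disjoint supports and uniformly bounded slopes. The $i$th term contributes $O(\eta_i^2)$ to $\int|K'|$ and $O(i^2\eta_i^2)$ to $\int s^2K$. So Assumption 2.4 holds.

*The diffusion.* Let $\lambda:\mathbb R\to[-1,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $-1$ on $[1,\infty)$. Define $\sigma>0$ and $\mu$ by
$$\frac1{\sigma^2(y)}=1+\sum_{i\ge2}\eta_i^{-3}\beta\Big(\frac{y-i}{\eta_i^3}\Big),\qquad\mu=\lambda\sigma^2.$$
Both coefficients are smooth and bounded, and $w(y)$ lies between two positive multiples of $e^{-2|y|}$. Each bump of $\sigma^{-2}$ has integral at most $2$, so $G<\infty$. By Theorem 1.1, the solution started from $f$ satisfies Assumptions 2.2 and 2.3. Moreover, $\sigma^2(y)f(y)\ge ce^{-2|y|}$. Here and below, $c$ denotes a positive constant.

*The rates.* Take $\Delta=n^{-0.9}$, $r=\lceil n^{0.58}\rceil$ and $h=n^{-0.025}$. Assumption 2.1 holds, and $n\Delta h^5\to0$. The expressions in (i), (ii) and (iii) have orders $n^{-0.07}\ln n$, $n^{0.075}$ and $n^{-0.085}$. We let $n$ run through $2^{40i^2}$, so that $h=\eta_i$ and $T\sim\eta_i^{-4}$.

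*The remainder.* Let $S_i=\{y:|y-i|\le\eta_i^3/2\}$ and $p_i=\pi(\mathbf 1_{S_i})$. Then $p_i\ge ce^{-2i}$. Since $\mu\le1=\mu(0)$, we have $b\le0$ everywhere. On $S_i$ we have $b\le-1$ and $k\ge c_0\eta_i$. Hence
$$-\mathcal R_n\ge c_0\eta_iA(\mathbf 1_{S_i}).$$
Apply Lemma 4.2 to $g=\mathbf 1_{S_i}/p_i-\chi$ on $J=[-1,i+1]$. This gives
$$\|A(g)\|_2\le Ce^{2i}(i\eta_i^4+\eta_i^2)\to0.$$
Since $A(\chi)\to1$, it follows that $A(\mathbf 1_{S_i})=p_i\{1+o_p(1)\}$. Therefore
$$-\sqrt{Th}\,\mathcal R_n\ge c\,\eta_i^{-1/2}e^{-2i}\{1+o_p(1)\}\xrightarrow{p}\infty.$$
Conclusion 2 of Theorem 2.1 and (4.4) now give the stated divergence. Subtracting $h^2\Gamma_\mu(0)$ changes the normalized error only by $o(1)$. ∎

## 6 Conclusion

The limit theory of the pre-averaged drift estimator follows from the identity (4.3), a bound on time averages from Itô's formula, and the two estimates in Lemma 4.4. Because the tents sum to one, block averaging leaves the asymptotic variance unchanged. Conditions (i) to (iii) enter only through (4.1).

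Under Lee's hypotheses, consistency holds as stated, and so do the normal limits once the tail term is included. That term can be deleted under (a) or (b), but not in general. We have not determined a necessary and sufficient condition for deleting it.
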